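# Perfect sampling from approximate transition densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Göbel, Liu, Manurangsi and Pappik showed that a Markov chain with mixing time $T$ yields a perfect sampler with expected time $O(T\ln\frac{|\Omega|}{\pi_*})$. We replace this bound by $O(T(\ln N+\ln\ln\frac3{\pi_*}))$, where $N$ measures the cost of approximating the $T$-step transition density, with a randomized algorithm and on average over stationary pairs of states. Reversibility is not required. The choice $N=1/\pi_*$ is always valid and recovers their theorem, while $N=\operatorname{polylog}(1/\pi_*)$ makes the overhead exponentially smaller. We prove that both terms are necessary in the corresponding oracle model.

We also construct the approximations from functional inequalities that are used to prove rapid mixing. As an application, we sample a matching of an arbitrary graph exactly in expected time $O(n+m\log^2 n)$.

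## 1 Introduction

A Markov chain stopped at a fixed time is usually slightly biased. A perfect sampler must remove all of this bias, including the bias on states of exponentially small probability. The classical methods use additional structure. Coupling from the past [PW96] needs a way to detect coalescence, and the reduction of Jerrum, Valiant and Vazirani [JVV86] needs deterministic approximate counting.

Göbel, Liu, Manurangsi and Pappik [GLMP24] proved that rapid mixing alone is enough. They run the chain until its relative error is $|\Omega|^{-4}$, and with about that probability they compute a correction by brute force. This takes expected time $O(T\ln\frac{|\Omega|}{\pi_*})$ for mixing time $T$, and $O(\frac1{\gamma_*}\ln\frac{|\Omega|}{\pi_*})$ for a reversible chain with absolute spectral gap $\gamma_*$. Here $\pi_*$ is the least stationary probability. The logarithm is typically at least linear in the size of the instance, which raises the following question.

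> How many mixing times does it take to remove the bias of a Markov chain?

For spin systems with strong correlation decay, recent samplers avoid this loss. Building on the recursion of Anand and Jerrum [AJ22], Davies and Tan [DT26] obtain linear time for bounded-degree antiferromagnetic two-spin systems in the strict uniqueness regime. Liu, Wang, Yin and Zhou [LWYZ26] obtain exact local samplers from coupling independence and marginal bounds. These algorithms generate one coordinate at a time and do not apply to general chains. Local sampling can also be expensive when mixing is fast: a single edge of a random matching can require $\exp(\Omega(\log^2\Delta))$ probes at maximum degree $\Delta$ [LWYZ26].

The second reduction of [GLMP24] is faster when the probabilities of individual states, under both the sampler and the target, can be computed exactly and quickly. That task is often #P-hard. Monte Carlo estimates are not an immediate substitute, because a correction of size $\varepsilon$ is invoked with probability $\varepsilon$ but costs about $\varepsilon^{-2}$ to estimate. We show how to use such estimates nevertheless.

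### 1.1 Our contributions

Let $P$ be an irreducible chain on a finite set $\Omega$ with stationary distribution $\pi$. We keep the conventions of [GLMP24]: one step takes unit time, and the transition matrix can be computed in time $O(|\Omega|^4)$. We are given a state $x_0$ and the numerical parameters in each statement; a lower bound on $\pi_*$ may be used in its place. Arithmetic operations and coins of a given bias have unit cost.

The *density* of a matrix $A$ is $A[x,y]=A(x,y)/\pi(y)$. Fix a constant $c\ge1$, on which implicit constants may depend.

**Definition.** The matrix $P^T$ has a *density estimator of complexity* $N\ge2$ if there is a randomized algorithm that, given $x,y\in\Omega$ and $\eta\in(0,1]$, runs in time $T(N/\eta)^c$ and returns a number in $[0,(N/\eta)^c]$ whose mean $q_\eta(x,y)$ satisfies
$$\sum_{x,y}\pi(x)\pi(y)\big(q_\eta(x,y)-P^T[x,y]\big)^2\le\eta^2 .$$
The algorithm may request independent samples from $\pi$, at a charge of $T$ time units each.

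Our sampler produces these samples itself.

**Theorem 1 (Main theorem).** *Suppose that $P$ mixes to total variation distance $1/4$ in $T$ steps, or that $P$ is reversible and $T\ge1/\gamma_*$. If $P^T$ has a density estimator of complexity $N$, then $\pi$ has a perfect sampler with expected running time*
$$O\Big(T\Big(\ln N+\ln\ln\frac3{\pi_*}\Big)\Big).$$

Since $|\Omega|\le1/\pi_*$, computing the density from the matrix is an estimator of complexity $1/\pi_*$. Theorem 1 therefore contains both parts of the main theorem of [GLMP24]. It improves on that theorem whenever $\ln N=o(\ln\frac1{\pi_*})$.

Neither term can be dropped. The next result uses the oracle model of Section 6, in which our sampler also operates.

**Theorem 2.** *For all integers $N\ge32$ and $1\le d\le N$, there is a chain with mixing time $1$, uniform stationary distribution, $\ln|\Omega|=\Theta(2^d\ln N)$, and a density estimator of complexity $N$, on which every perfect sampler has expected cost $\Omega(\ln N+\ln\ln|\Omega|)$.*

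The case $d=1$ shows that, in this model, the factor $\ln|\Omega|$ in [GLMP24] cannot be reduced without further information about the chain.

To apply the reduction we need good estimators. We obtain them when the slowly relaxing functions of the chain correlate with explicit test functions. Norms and inner products below are those of $L^2(\pi)$, and $\mathcal E(f)=\langle f,(I-P)f\rangle$.

**Theorem 3.** *Let $P$ be reversible with spectral gap at least $\gamma$, and let $N\ge\max\{2,\ln\frac1{\pi_*}\}$. Suppose that for every integer $j\ge1$ there is a list $\Phi_j$ of at most $N^j$ functions $\Omega\to[-1,1]$, computable at any state in time $N^{O(j)}$, such that*
$$j\|f\|^2\le\frac{\mathcal E(f)}\gamma+N^j\sum_{\phi\in\Phi_j}\langle f,\phi\rangle^2\qquad\text{for all }f.\tag{1}$$
*Then $\pi$ has a perfect sampler with expected running time*
$$O\Big(\frac{\ln N}\gamma\,\ln\Big(2+\frac{\ln(1/\pi_*)}{\ln N}\Big)\Big).$$

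If states have $n$ coordinates and the test functions are monomials of degree at most $j$, then $N$ is typically polynomial in $n$. The bound becomes $O(\gamma^{-1}\log^2n)$, in place of at least order $\gamma^{-1}n$.

The idea behind Theorem 1 is as follows. Let $\Pi$ be the matrix with all rows equal to $\pi$. We write $P^T-\Pi$ as a sum of corrections, squaring the accuracy from one level to the next. Only $O(\ln\ln\frac3{\pi_*})$ levels are needed before brute force becomes affordable. When we expand a sufficiently high power of this sum, some level occurs many times in each term. We estimate those occurrences separately, so that their sizes multiply while their costs add. All finer levels are summed together and handled by simulating the chain.

The final mixture follows the first reduction of [GLMP24]. Removing bias with a random level of accuracy is a known device [McL11, RG15], and so is using rare recursive calls for corrections [AJ22, DT26, LWYZ26]. The expansion just described is what allows an arbitrary polynomial dependence on $1/\eta$.

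#### Applications

The monomer–dimer model gives each matching $M$ of a graph probability proportional to $\lambda^{|M|}$.

**Theorem 4.** *For every fixed $\lambda>0$, the monomer–dimer model on any simple graph with $n$ vertices and $m$ edges has a perfect sampler with expected running time $O_\lambda(n+m\log^2n)$.*

This equals the time of the approximate sampler of Miao and Yin [MY26], whose estimates we use. The reduction of [GLMP24], combined with the $O_\lambda(m)$ relaxation time of Chen, Chen and Zhang (see [MY26, Section 1.3]), gives $O_\lambda(mn\log n)$. The sampler of [LWYZ26] takes time $m\exp(O_\lambda(\log^2\Delta))$.

More generally, Section 5 verifies (1) for two classes of chains:

- Glauber dynamics satisfying the mixing criterion of [MY26]. Perfect sampling then costs no more than their bound on the mixing time.
- Down-up walks whose gap is obtained from the local-to-global theorem of Alev and Lau [AL20]. With inverse polynomial marginals, the overhead over that gap bound is $O(\log^2n)$.

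### 1.2 Research directions

Like the sampler of [GLMP24], ours computes the whole transition matrix with very small probability, so it has no polynomial bound on worst-case time. It would be useful to know when this step can be avoided at the same expected cost. The chain in Theorem 2 is not reversible, and we do not know whether the doubly logarithmic term is needed for reversible chains of constant uniform mixing time.

### 1.3 Organization

Section 2 collects notation and two simulation lemmas. Section 3 gives the generic reduction and proves Theorem 1. Section 4 constructs density estimators and proves Theorem 3. Section 5 contains the applications, and Section 6 proves the lower bound.

## 2 Preliminaries

For a matrix $A$, let $\|A\|$ be its operator norm on $L^2(\pi)$, and put
$$\|A\|_{\rm HS}^2=\sum_{x,y}\pi(x)\pi(y)A[x,y]^2,\qquad \|A\|_{\max}=\max_{x,y}|A[x,y]|.$$
We use the standard inequalities $\|P\|\le1$, $\|A\|\le\|A\|_{\rm HS}$ and $\|ABC\|_{\rm HS}\le\|A\|\|B\|_{\rm HS}\|C\|$. We also have
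$$(AB)[x,y]=\mathbb E_{z\sim\pi}A[x,z]B[z,y],\qquad \|ABC\|_{\max}\le\|A\|_{\max}\|B\|\|C\|_{\max}.\tag{2}$$
The inequality holds because $(ABC)[x,y]=\langle A[x,\cdot],B\,C[\cdot,y]\rangle$.

Every call to a subroutine uses fresh randomness, so expected costs combine by Wald's identity.

**Observation 5.** *A density estimator of complexity $N$ for $P^T$ gives one for $P^{jT}$, for every integer $j\ge1$, with the same $N$ and $c$.*

*Proof.* Run $(j-1)T$ steps from $x$ and call the estimator at the endpoint and $y$. The error matrix is multiplied on the left by $P^{(j-1)T}$, which does not increase its Hilbert–Schmidt norm. ∎

We use Huber's linear Bernoulli factory [Hub16]. Given $C>1$, $\varepsilon\in(0,1)$, and a coin of unknown bias $p$ with $Cp\le1-\varepsilon$, it produces a coin of bias exactly $Cp$ from $O(C/\varepsilon)$ flips in expectation. We need only $C\ge4/3$, where its expected additional work is of the same order.

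**Lemma 6.** *Suppose we can draw independent copies of a variable in $[-R,R]$ with unknown mean $\theta$, and we know that $|\theta|\le\delta\le R/4$. Then we can generate a variable in $\{\pm2\delta\}$ with mean exactly $\theta$, using $O(R^2/\delta^2)$ copies in expectation.*

*Proof.* Let $\beta=\delta/R$. One copy gives a coin of bias $(1+\theta/R)/2$. Multiplying by $2/(1+2\beta)$ gives a coin of bias
$$p_1=\frac{1+\theta/R}{1+2\beta}\le1-\frac{2\beta}3$$
from $O(1/\beta)$ copies. Multiplying $1-p_1$ by $(1+2\beta)/(4\beta)$ gives a coin of bias $\frac12-\frac\theta{4\delta}\le\frac34$ from $O(1/\beta)$ flips of the previous coin. Return $-2\delta$ on heads and $2\delta$ on tails. ∎

The next lemma is a quantitative form of Huber's principle of local correctness [Hub17].

**Lemma 7.** *Suppose an algorithm with an oracle for independent samples from $\pi$ outputs a sample from $\pi$, takes expected time $t$, and makes at most $1/2$ oracle calls in expectation. Answering its calls recursively gives a perfect sampler with expected time at most $2t$.*

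*Proof.* Let $S_0$ be the oracle, and let $S_{d+1}$ be the algorithm with its calls answered by $S_d$. By induction, $S_d$ has output law $\pi$, takes expected time at most $2t$ outside the oracle, and calls the oracle at most $2^{-d}$ times in expectation. Under the natural coupling, the recursive algorithm agrees with $S_d$ unless $S_d$ calls the oracle. It therefore terminates almost surely and has output law $\pi$. The time bound follows by monotone convergence. ∎

## 3 Perfect sampling from a density estimator

**Theorem 8.** *Suppose $Q=P^T$ satisfies $\|Q-\Pi\|\le\sigma\le1/2$ and has a density estimator of complexity $N\ge\max\{2,\ln\frac1{\pi_*}\}$. Then $\pi$ has a perfect sampler with expected running time*
$$O\Big(T\Big(\frac{\ln N}{\ln(1/\sigma)}+\ln\Big(2+\frac{\ln(1/\pi_*)}{\ln N}\Big)\Big)\Big).$$

Until we apply Lemma 7, we allow an oracle for $\pi$ and charge $T$ time units per call. The *cost* of a procedure is its total time divided by $T$. In particular, the cost bounds the number of oracle calls.

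### 3.1 Approximating chains

Let $N_l=N^{2^l}$, and let $L\ge1$ be the least integer with $N_L\ge1/\pi_*$. We first turn the density estimates into stochastic matrices by a variant of importance resampling. This lets us simulate long products without accumulating large weights.

**Lemma 9.** *There are an integer $a$, depending only on $c$, and stochastic matrices $A_0=\Pi,A_1,\dots,A_L=Q$ with the following properties.*

1. *For $l\ge1$, we have $\|Q-A_l\|\le1/(2N_l)$.*
2. *Given $x$, we can sample from $A_l(x,\cdot)$ at cost at most $N_l^a$.*
3. *Given $x,y$, we can generate a variable in $[0,N_l^a]$ with mean $A_l[x,y]$ at cost at most $N_l^a$.*

*Proof.* For $l=0$, use the oracle and the constant density $1$. For $l=L$, sample by running the chain and compute the density from the transition matrix. The density is at most $1/\pi_*\le N_L$, and the cost is $|\Omega|^{O(1)}\le N_L^{O(1)}$.

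For $0<l<L$, put $\eta=1/(14N_l)$, $R=(N/\eta)^c$ and $M=\lceil R^4/\eta^2\rceil$. Define a step from $x$ as follows.

- Draw $z_1,\dots,z_M$ independently from $\pi$.
- Let $u_i\in[0,R]$ be the average of $\lceil R^2/\eta^2\rceil$ calls to the estimator on $(x,z_i,\eta)$.
- Let $v$ be the Euclidean projection of $u$ onto the simplex $\mathcal S=\{v\ge0:\sum_iv_i=M\}$. It can be computed by sorting.
- Move to $z_i$ with probability $v_i/M$.

Call this matrix $A_l$. By symmetry, $A_l[x,y]=\mathbb E[v_1\mid z_1=y]$. Setting $z_1=y$ and returning $v_1\in[0,M]$ therefore gives an unbiased estimate. All costs and ranges are $N_l^{O(1)}$, which proves properties 2 and 3.

For property 1, take $x\sim\pi$. For a random vector $w$, write $|w|_*=(\mathbb E\frac1M\sum_iw_i^2)^{1/2}$. Let $q_i=Q[x,z_i]$ and $t_i=\min\{q_i,R\}$. Adding bias and variance gives $|u-q|_*\le2\eta$. Since $t_i$ lies between $u_i$ and $q_i$, both $|u-t|_*$ and $|t-q|_*$ are at most $2\eta$.

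Let $\bar t$ be the average of the $t_i$, and let $\mu_x=\mathbb E[\bar t\mid x]\le1$. We can move $t$ into $\mathcal S$ by adding $1-\bar t$ to each coordinate if $\bar t\le1$, and by dividing by $\bar t$ otherwise. Each coordinate changes by at most $(1-\mu_x)+R|\bar t-\mu_x|$. Since $1-\mu_x=\mathbb E[q_1-t_1\mid x]$, the first summand has root mean square at most $2\eta$. The second has root mean square at most $R^2/\sqrt M\le\eta$. Hence the projection $t'$ of $t$ onto $\mathcal S$ satisfies $|t'-t|_*\le3\eta$.

Projection onto a convex set does not increase distances. Together with Jensen's inequality, this gives
$$\|A_l-Q\|_{\rm HS}\le|v-q|_*\le|u-t|_*+|t'-t|_*+|t-q|_*\le7\eta=\frac1{2N_l}.\qquad∎$$

### 3.2 Expanding the bias

Fix the constants
$$\rho=2a+1,\qquad h=2\rho+4,\qquad g=4\rho+5,\qquad r=gh+1.$$
By increasing $\sigma$, we may assume $\sigma\ge1/N$. Define
$$m_0=2\Big\lceil\frac{\ln N}{\ln(1/\sigma)}\Big\rceil,\qquad m_1=\dots=m_{L-1}=1,\qquad k=r\sum_{l<L}m_l.$$

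We may also assume that $N$ exceeds any prescribed constant, that $\sigma\le1/4$, and that
$$2^k\le N.\tag{3}$$
To arrange this, replace $(T,N,\sigma)$ by $(jT,N^j,\sigma^j)$ for a large constant $j\ge5r$, using Observation 5. This leaves $a$ and $m_0$ unchanged. If $N_\circ$ is the original value of $N$, then $2^{m_0}\le N_\circ^4$ and $2^{L-1}\le\max\{1,\ln\frac1{\pi_*}\}\le N_\circ$. Hence $2^k\le N_\circ^{5r}\le N$. These adjustments change the bound in Theorem 8 only by a constant factor, and $kT$ is within that bound.

Apply Lemma 9 with the new parameters, and set $\Delta_l=A_{l+1}-A_l$ for $0\le l<L$. Then $\|\Delta_l\|\le1/N_l$ for $l\ge1$, and $\|\Delta_0\|\le2\sigma\le\sqrt\sigma$. Thus, for every $l$,
$$\|\Delta_l\|^{m_l}\le1/N_l.\tag{4}$$

A *word of level $l$* is a word of length at most $k$ over the alphabet $\{0,\dots,l,*\}$. We call the letters other than $*$ *numeric*. The matrix $M_w$ of a word is the ordered product obtained by replacing each numeric letter $j$ by $\Delta_j$ and each $*$ by $Q-A_{l+1}$. Every factor is a difference of two stochastic matrices and has norm at most $1$.

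Let $W_l$ be the set of words of level $l$ and length exactly $k$ in which $l$ occurs at least $rm_l$ times and every $j<l$ occurs fewer than $rm_j$ times. Put $\Theta_l=\sum_{w\in W_l}M_w$.

**Lemma 10.** *We have $Q^k-\Pi=\sum_{l<L}\Theta_l$, and every row of every $\Theta_l$ sums to zero.*

*Proof.* Since $Q\Pi=\Pi Q=\Pi$,
$$Q^k-\Pi=(Q-\Pi)^k=\Big(\sum_{l<L}\Delta_l\Big)^k.$$
By the choice of $k$, every term of the expansion contains some index $l$ at least $rm_l$ times. Take the least such $l$ and replace all larger indices by $*$. The result is a word $w\in W_l$. The terms that give $w$ sum to $M_w$, because $\sum_{j>l}\Delta_j=Q-A_{l+1}$. The rows sum to zero because every factor annihilates constant functions. ∎

Set $\varepsilon_l=N_l^{-3\rho-4}$.

**Lemma 11.** *For each $l<L$ there is a procedure $\mathrm{Bias}_l(z)$, of expected cost $O(N_l^{3\rho+2})$, that returns a number $e\in[-\varepsilon_l,\varepsilon_l]$ and an integer $s\in[0,k]$. When $z\sim\pi$, they satisfy*
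$$\mathbb E\big[e\,Q^s(z,y)\big]=\Theta_l(x_0,y)\qquad\text{for all }y.$$

*Proof.* Write $\nu=N_l$. The costs and ranges for $A_0,\dots,A_{l+1}$ are at most $\nu^{2a}$.

*Step 1: a crude estimate.* Let $w$ be a word of level $l$ containing a numeric letter, and let $x,z$ be given. From each factor of $M_w$, choose one of its two stochastic matrices uniformly at random. This gives
$$M_w=\mathbb E[\omega\,C_1\cdots C_iQ^s],\qquad\omega=\pm2^{|w|}.$$
Here $Q^s$ is the maximal final run of matrices $Q$ chosen from stars, so $C_i$ is one of $A_0,\dots,A_{l+1}$.

Starting from $x$, simulate $C_1,\dots,C_{i-1}$ to reach a state $u$. Let $e$ be $\omega$ times an unbiased estimate of $C_i[u,z]$. Then
$$\sum_z\pi(z)\,\mathbb E[e\,Q^s(z,y)\mid z]=M_w(x,y).\tag{5}$$
By (3), $|e|\le2^k\nu^{2a}\le\nu^\rho$, and the cost is $O(\nu^\rho)$. If $w$ ends in a numeric letter, then $s=0$ and $e$ has mean $M_w[x,z]$. In that case it also follows that $\|M_w\|_{\max}\le\nu^\rho$.

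*Step 2: segments.* Call a word a *segment* if it ends in $l$ and contains exactly $hm_l$ letters $l$. Write its matrix as $XV\Delta_l$, where $X$ corresponds to the prefix ending at the first $l$. Step 1 bounds $\|X\|_{\max}$ and $\|\Delta_l\|_{\max}$ by $\nu^\rho$. The product $V$ contains at least $(h-2)m_l$ factors $\Delta_l$. By (2) and (4),
$$\|XV\Delta_l\|_{\max}\le\nu^{2\rho}\nu^{2-h}=\nu^{-2}\le\frac1{2\nu}.$$
Apply Lemma 6 to the estimate from Step 1. At any pair of states, we obtain an unbiased estimate of the segment's density with absolute value $1/\nu$. Its expected cost is $O(\nu^{3\rho+2})$.

*Step 3: words in $W_l$.* Since $r=gh+1$, every $w\in W_l$ factors as $w_1\cdots w_gw'$, where the $w_i$ are segments and $w'$ contains a letter $l$. Put $z_0=x_0$ and draw $z_1,\dots,z_g$ independently from $\pi$. Apply Step 2 to each $w_i$ at $(z_{i-1},z_i)$, and apply Step 1 to $w'$ at $(z_g,z)$. Multiply the $g+1$ resulting numbers, and keep the integer $s$ from the last call.

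By (2) and (5), this pair satisfies (5) for the word $w$ and $x=x_0$. The product has absolute value at most $\nu^{\rho-g}$, and the expected cost is $O(\nu^{3\rho+2})$.

*Step 4: the sum.* Choose $w$ uniformly from $\{0,\dots,l,*\}^k$. If $w\notin W_l$, return $(0,0)$. Otherwise use Step 3 and multiply its number by $(l+2)^k$. By (3), $(l+2)^k\le2^{2^lk}\le\nu$. Hence $|e|\le\nu^{\rho+1-g}=\varepsilon_l$. ∎

### 3.3 The sampler

Let $\varepsilon=\sum_{l<L}\varepsilon_l$, which is at most $1/N$.

> **Algorithm 1.**
>
> 1. With probability $1-\varepsilon$, run $P$ for $kT$ steps from $x_0$ and return the endpoint.
> 2. Otherwise choose $l$ with probability $\varepsilon_l/\varepsilon$.
> 3. Draw $z\sim\pi$ and $(e,s)\leftarrow\mathrm{Bias}_l(z)$. Accept with probability $\frac12\big(1-(1-\varepsilon)e/\varepsilon_l\big)$. Repeat this line until a trial is accepted.
> 4. Run $P$ for $sT$ steps from $z$ and return the endpoint.

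*Proof of Theorem 8.* The acceptance probability lies in $[0,1]$ because $|e|\le\varepsilon_l$. In $\mathrm{Bias}_l$, the integer $s$ depends only on the random word and the choice of its factors, so it is independent of $z$. Since $\pi Q^s=\pi$, Lemma 11 shows that one trial is accepted and leads to output $y$ with probability
$$\frac12\Big(\pi(y)-\frac{1-\varepsilon}{\varepsilon_l}\Theta_l(x_0,y)\Big).$$
By Lemma 10, these probabilities sum to $1/2$. The algorithm therefore returns $y$ with probability
$$(1-\varepsilon)Q^k(x_0,y)+\sum_{l<L}\big(\varepsilon_l\pi(y)-(1-\varepsilon)\Theta_l(x_0,y)\big)=\pi(y).$$

Lines 1 and 2 take time $O(kT)$ and do not use the oracle. Given $l$, the expected number of trials is two. Lines 3 and 4 thus have total expected cost
$$\sum_{l<L}\varepsilon_l\,O(N_l^{3\rho+2})=O(N^{-2}).\tag{6}$$
For $N$ large enough this is at most $1/2$, and Lemma 7 removes the oracle. ∎

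**Remark 12.** Equation (6) leaves room to slow lines 3 and 4 down by a factor of $N$. We may therefore spend polynomial time there on copying states and rebuilding data structures, provided $N$ is a sufficiently large polynomial in the input size. Only the run in line 1 needs a fast implementation.

*Proof of Theorem 1.* We check that $B=P^{4T}-\Pi$ has norm at most $1/2$. In the reversible case, $\|B\|\le(1-\gamma_*)^{4T}\le e^{-4}$.

In the other case, the total variation distance after $4T$ steps is at most $2^{-4}$ [LP17, Section 4.5]. So $B$ has norm at most $1/8$ on $L^\infty(\pi)$. It has norm at most $2$ on $L^1(\pi)$, and Riesz–Thorin interpolation gives $\|B\|\le1/2$.

Now use Observation 5, replace $N$ by $\max\{N,\ln\frac1{\pi_*}\}$, and apply Theorem 8 to $P^{4T}$. ∎

## 4 Density estimators from test functions

Inequality (1) is a super-Poincaré inequality [Wan00] with an explicit remainder. Miao and Yin [MY26] use closely related low-degree estimates to prove log-Sobolev inequalities. We use (1) to approximate the density by regression on the functions $P^u\phi$, in the manner of an observability estimate in control theory.

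Replace $P$ by $(I+P)/2$ and $\gamma$ by $\gamma/2$. This preserves (1), makes the spectrum nonnegative, and gives $\gamma\le1$. We may also assume that $N\ge16$ is an integer. Put
$$s=\lceil4\ln N/\gamma\rceil,\qquad Q=P^{3s}.$$

**Proposition 13.** *Under the hypotheses of Theorem 3, $Q$ has a density estimator of complexity $N$, for a suitable constant $c$.*

*Proof.* *Step 1: counting eigenvalues.* At most $N^j$ eigenvalues of $I-P$ are smaller than $j\gamma$. Otherwise the span of their eigenvectors would contain a nonzero function orthogonal to $\Phi_j$, contrary to (1). Grouping the nonzero eigenvalues into the intervals $[j\gamma,(j+1)\gamma)$ gives
$$\|P^s\|_{\rm HS}^2\le1+\sum_{j\ge1}N^{j+1}e^{-2sj\gamma}\le2.\tag{7}$$

*Step 2: a small family that controls $P^{2s}$.* Given $\eta$, take the least $j\ge1$ with $\nu:=N^j\ge1/\eta$. Then $\nu\le N/\eta$ and $\gamma s\le\nu$. By (1) and the nonnegativity of the spectrum,
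$$\|Pf\|^2\le\|f\|^2-\mathcal E(f)\le e^{-j\gamma}\|f\|^2+\gamma\nu\sum_{\phi\in\Phi_j}\langle f,\phi\rangle^2.$$
Applying this to $P^sf,\dots,P^{2s-1}f$ and using reversibility gives
$$\|P^{2s}f\|^2\le\nu^{-4}\|f\|^2+\gamma\nu\sum_{u=s}^{2s-1}\sum_{\phi\in\Phi_j}\langle f,P^u\phi\rangle^2.\tag{8}$$

Let $U\subseteq[s,2s)$ be the arithmetic progression that starts at $s$ and has spacing $\lfloor s\nu^{-4}\rfloor+1$. It has at most $\nu^4$ elements. For each $u$ in (8) there is a $u'\in U$ with $0\le u-u'\le s\nu^{-4}$, and
$$\|P^u-P^{u'}\|\le(u-u')\max_{t\in[0,1]}t^s(1-t)\le\nu^{-4}.$$
Consequently $\langle f,P^u\phi\rangle^2\le2\langle f,P^{u'}\phi\rangle^2+2\nu^{-8}\|f\|^2$.

List the functions $P^{u'}\phi$, for $u'\in U$ and $\phi\in\Phi_j$, as $\psi_1,\dots,\psi_d$, where $d\le\nu^5$. Let $\Psi:\mathbb R^d\to L^2(\pi)$ have these functions as columns. Then (8) implies
$$\|P^{2s}f\|^2\le2\nu^{-4}\|f\|^2+2\nu^2|\Psi^*f|^2.\tag{9}$$

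*Step 3: regression.* Put $\delta=\nu^{-6}$ and $J=\delta(\delta I+\Psi\Psi^*)^{-1}$. Then $\|J\|\le1$, and
$$\|\Psi^*J\|^2\le\max_{t\ge0}\frac{\delta^2t}{(\delta+t)^2}=\frac\delta4.$$
So (9) gives $\|P^{2s}J\|^2\le\frac52\nu^{-4}$, and (7) gives $\|QJ\|_{\rm HS}\le3\nu^{-2}$.

Let $G=\Psi^*\Psi$. The matrix $Q-QJ=Q\Psi(\delta I+G)^{-1}\Psi^*$ has density
$$F(x,y)=\alpha(x)^\top(\delta I+G)^{-1}\beta(y),\qquad\alpha_i(x)=Q\psi_i(x),\quad\beta_i(y)=\psi_i(y).$$
We have $|F|\le d/\delta\le\nu^{11}$. The function $F$ is within $3\nu^{-2}$ of the density of $Q$ in $L^2(\pi\otimes\pi)$, and hence so is its positive part $F^+$.

*Step 4: simulation.* Each entry of $\alpha(x)$ and $\beta(y)$ is the mean of a test function at the end of a run of $O(s)$ steps. Each entry of $G$ is the mean of a product of two such values, taken from independent runs with a common starting point drawn from $\pi$. All these variables lie in $[-1,1]$.

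By Hoeffding's inequality, $\nu^{O(1)}$ runs estimate all entries to within $\xi=\nu^{-25}$, except with probability $\nu^{-26}$. On this event, $\|\widehat G-G\|\le d\xi\le\delta/2$. The inverses of $\delta I+\widehat G$ and $\delta I+G$ then differ in norm by at most $2d\xi/\delta^2$. Substituting the estimates into $F$ gives an error of at most
$$2d^2\xi/\delta^2+2d\xi/\delta\le4\nu^{-3}\le\nu^{-2}.$$

Return this value truncated to $[0,\nu^{11}]$, or $0$ if the estimated matrix is singular. Its root mean square distance from $F^+(x,y)$ is at most $\nu^{-2}+\nu^{11}\nu^{-13}$. The total error is therefore at most $5\nu^{-2}\le\eta$. The running time is $s\,\nu^{O(1)}$, as required. ∎

*Proof of Theorem 3.* We have $\|Q-\Pi\|\le e^{-3s\gamma}\le1/N$. Apply Proposition 13, and then Theorem 8 with $T=3s$ and $\sigma=1/N$. ∎

## 5 Applications

In this section states are sets, and $X_S(x)=\mathbf 1\{S\subseteq x\}$. Unnormalized weights are assumed to be computable in polynomial time. Running times count steps of the chain, and Remark 12 accounts for the other operations on states.

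### 5.1 Matchings and downward-closed families

Let $\pi$ have downward-closed support $\Omega\subseteq2^{[m]}$, with $m\ge2$ and $|\Omega|\ge2$. For $t\in[0,1)$ and $S\in\Omega$, draw $x\supseteq S$ with probability proportional to $(1-t)^{|x|}\pi(x)$. Let $\pi_t^S$ be the law of the indicator vector of $x\setminus S$. The criterion of [MY26] consists of three conditions.

1. There is a nonincreasing function $C:[0,1)\to[1,\infty)$ with $\mathcal I:=\int_0^1\frac{C(t)-1}{1-t}\,dt<\infty$, such that $\operatorname{Cov}(\pi_t^S)\preceq C(t)\operatorname{Diag}(\operatorname{mean}(\pi_t^S))$ for all $t$ and $S$.
2. There is a $\kappa\ge1$ such that $\pi(S\cup\{i\})\le\kappa\,\pi(S)$ for all $S\in\Omega$ and $i\notin S$.
3. There is a $b\in(0,1]$ such that $\Pr_{x\sim\pi}[i\in x\mid S\subseteq x]\ge b$ whenever $S\cup\{i\}\in\Omega$.

Let $V_j$ be the span of the $X_S$ with $|S|\le j$, and let $f_{\le j}$ be the orthogonal projection of $f$ onto $V_j$.

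**Theorem 14 ([MY26, Lemmas 3.2 and 3.3]).** *Under conditions 1–3, put $A=m(1+\kappa)e^{\mathcal I}$ and $K=1+m\sqrt{(1+\kappa)/b}$. For every $j\ge0$, Glauber dynamics satisfies*
$$(j+1)\|f-f_{\le j}\|^2\le A\,\mathcal E(f)\quad\text{for all }f,\qquad\|p\|_\infty\le K^j\|p\|\quad\text{for all }p\in V_j.$$

**Corollary 15.** *Under conditions 1–3, $\pi$ has a perfect sampler with expected running time*
$$O\Big(\kappa e^{\mathcal I}m\,\ln\frac{m\kappa}b\,\ln\ln\frac3{\pi_*}\Big).$$

This is the order of the total variation mixing bound in [MY26, Theorem 1.4].

*Proof.* The case $j=0$ of Theorem 14 gives a spectral gap of at least $\gamma=1/A$. Let $\Phi_j=\{X_S:|S|\le j\}$, which has at most $(m+1)^j$ members.

Write $p=f_{\le j}=\sum_Sc_SX_S$, where $S$ ranges over the members of $\Omega$ of size at most $j$. Möbius inversion gives $c_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}p(U)$, so $|c_S|\le(2K)^j\|p\|$. Applying Cauchy–Schwarz to $\|p\|^2=\sum_Sc_S\langle f,X_S\rangle$ yields
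$$\|p\|^2\le\big(4K^2(m+1)\big)^j\sum_{\phi\in\Phi_j}\langle f,\phi\rangle^2.$$
Since $j\|f\|^2\le A\mathcal E(f)+2^j\|p\|^2$, inequality (1) holds with $N=8K^2(m+1)$.

Applying the norm bound with $j=m$ to the indicator of a single state gives $\pi_*\ge K^{-2m}$. Hence $N\ge\ln\frac1{\pi_*}$, and Theorem 3 applies. ∎

*Proof of Theorem 4.* We may assume $m\ge2$. For matchings, conditions 1–3 hold with $\kappa=\max\{1,\lambda\}$, $b=\lambda/(1+\lambda\Delta)^2$ and $\mathcal I=O_\lambda(1)$, where $\Delta<n$ is the maximum degree [MY26, Sections 1.1 and 4]. Also, $\ln\ln\frac3{\pi_*}=O_\lambda(\log n)$.

Start from the empty matching. After $O(n+m)$ initialization, storing the partner of each vertex makes a Glauber step take constant time. Corollary 15 and Remark 12 give the claim. ∎

### 5.2 Down-up walks

Let $\pi$ be a distribution on $\binom{[n]}k$ with $k\ge2$. The down-up walk deletes a uniformly random element and resamples from $\pi$ conditioned on containing the remaining elements.

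Call $S$ *feasible* if it is contained in a set of positive probability. For feasible $S$ with $|S|\le k-2$, the *local walk* at $S$ moves from an element $u\notin S$ to a uniformly random element of $x\setminus(S\cup\{u\})$. Here $x$ is drawn from $\pi$ conditioned on containing $S\cup\{u\}$.

Suppose every local walk with $|S|=i$ has second eigenvalue at most $\zeta_i\in[0,1)$. Alev and Lau [AL20] proved that the down-up walk has spectral gap at least
$$\gamma=\frac1k\prod_{i=0}^{k-2}(1-\zeta_i).$$
They also bound the higher eigenvalues, following Kaufman and Oppenheim [KO20]. The proof below adapts their comparison of consecutive levels.

**Corollary 16.** *Suppose also that $\Pr_{x\sim\pi}[S\subseteq x]\ge b^{|S|}$ for every feasible $S$. Then $\pi$ has a perfect sampler with expected running time $O(\gamma^{-1}\ln(n/b)\ln k)$.*

*Proof.* Take $\Phi_j=\{X_S:|S|=\min\{j,k\}\}$ and $N=2n/b$. Since $\ln\frac1{\pi_*}\le k\ln\frac1b\le N$, it suffices to prove (1).

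Let $S_i$ be a uniformly random $i$-subset of $x\sim\pi$. Put $f_i(S)=\mathbb E[f(x)\mid S\subseteq x]$ and $v_i=\mathbb Ef_i(S_i)^2$. The sequence $v_i$ is nondecreasing, $v_k=\|f\|^2$, and $\mathcal E(f)=v_k-v_{k-1}$. Moreover,
$$\binom kiv_i=\sum_{\substack{|S|=i\\S\text{ feasible}}}\frac{\langle f,X_S\rangle^2}{\Pr[S\subseteq x]}\le b^{-i}\sum_{|S|=i}\langle f,X_S\rangle^2.\tag{10}$$
Taking $i=k$ proves (1) for $j\ge k$.

For $1\le i<k$ and $|W|=i+1$, let $\bar f(W)$ be the average of $f_i$ over the $i$-subsets of $W$. Two distinct such subsets, chosen at random in $S_{i+1}$, form a stationary step of the local walk at their intersection. Therefore
$$\mathbb E\bar f(S_{i+1})^2\le\frac{v_i}{i+1}+\frac i{i+1}\big(v_{i-1}+\zeta_{i-1}(v_i-v_{i-1})\big).$$
We also have $v_i=\mathbb E[f_{i+1}(S_{i+1})\bar f(S_{i+1})]$, so $v_i^2\le v_{i+1}\mathbb E\bar f(S_{i+1})^2$. When $v_i>0$, put $d_i=i(1-v_{i-1}/v_i)$. The last two inequalities rearrange to
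$$d_{i+1}\ge(1-\zeta_{i-1})d_i.$$

Now let $j<k$. If $\mathcal E(f)\ge j\gamma\|f\|^2$, then (1) is immediate. Otherwise $d_k<j\prod_i(1-\zeta_i)$, and so $d_i\le j$ whenever $v_i>0$. Hence
$$v_j\ge v_k\prod_{i=j+1}^k\Big(1-\frac ji\Big)=\|f\|^2\Big/\binom kj.$$
Together with (10) and $j\le2^j$, this proves (1). ∎

## 6 A matching lower bound

We consider algorithms that are given $x_0$ and handle states through opaque names, which they can compare for equality. They may query and output only states that they have received. Three kinds of query are available:

- a step of $P$ from a given state, at cost $1$;
- an estimate of $P[x,y]$ with additive error at most $\eta\in(0,1]$, at cost $(N/\eta)^3$;
- the list of all states together with the transition matrix, at cost $|\Omega|^4$.

All other computation is free.

*Proof of Theorem 2.* *The chain.* Let
$$p_i=N^{-2^i}\quad(1\le i\le d),\qquad\Lambda_i=p_1\cdots p_i,\qquad\Lambda_0=1,\qquad K=N^3/\Lambda_d.$$
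Note that $\Lambda_i\ge p_i^2$. A state consists of signs $b,s_0,\dots,s_d\in\{\pm1\}$ and a label in $[K^3]$. Thus $\ln|\Omega|=\Theta(2^d\ln N)$. All signs of $x_0$ are $+1$.

One step makes the following independent choices. The new label and $s_0'$ are uniform. The sign $b'$ copies $b$ with probability $1/8$ and is otherwise uniform. For $i\ge1$, the sign $s_i'$ copies $s_{i-1}$ with probability $p_i$ and is otherwise uniform.

The stationary distribution is uniform, and
$$P[x,y]=\Big(1+\frac{b(x)b(y)}8\Big)\prod_{i=1}^d\big(1+p_is_{i-1}(x)s_i(y)\big).$$
After one step, the total variation distance from stationarity is at most $\frac18+\sum_ip_i\le\frac14$.

*The estimator.* At accuracy $\eta$, the oracle returns this product with the factors having $p_i\le\eta/8$ omitted. The omitted product is within $e^{\eta/4}-1\le\eta/2$ of $1$, and the retained product is at most $2$. The error is therefore at most $\eta$.

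The *index* of a density query is the largest retained $i$, or $0$ if there is none. A query of index $i$ depends only on the signs $b,s_0,\dots,s_i$ of its arguments. It costs at least $N^3/\Lambda_i$. This is clear for $i=0$, and for $i\ge1$ it follows from $(N/(8p_i))^3\ge N^3/p_i^2$.

*What a run can see.* Sample in advance an infinite tree rooted at $x_0$, in which the children of each node are independent steps from that node. A step query reveals the next unused child. Consider a perfect sampler with expected cost $C$, and let $Y$ be its output.

Set $I=d$ if the run requests the matrix or reveals two nodes with the same label. Otherwise let $I$ be the largest index of a density query, with $I=-1$ if there is none.

The run makes more than $K$ step queries with probability at most $C/K$. The first $K$ step queries produce a repeated label with probability at most $1/K$. In the absence of a repeated label, $I=i\ge0$ forces a cost of at least $N^3/\Lambda_i$. Hence
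$$\sum_{i=0}^d\frac{\Pr[I=i]}{\Lambda_i}\le\frac C{N^3}+\frac{C+1}{K\Lambda_d}=\frac{2C+1}{N^3}=:\xi.\tag{11}$$

Let $\mathcal F_{-1}$ be generated by the algorithm's coins and all labels in the tree. For $i\ge0$, let $\mathcal F_i$ also include the signs $b,s_0,\dots,s_i$ at all nodes. For $i<d$, the run is determined by $\mathcal F_i$ until it does something that forces $I>i$. So the event $\{I=i\}$ is $\mathcal F_i$-measurable, and on this event so is the position of the output in the tree.

The copying choices for the signs $s_j$ with $j>i$ are independent of $\mathcal F_i$. For a fixed node $v$ of depth $t$, tracing $s_d(v)$ back through its ancestors gives
$$\mathbb E[s_d(v)\mid\mathcal F_i]\ge-\Lambda_d/\Lambda_i\qquad(0\le i<d).$$
Indeed, the trace either reaches a sign $s_i$, with coefficient $p_{i+1}\cdots p_d$, or first reaches the root, where all signs are positive. On $\{I=d\}$ we simply use $s_d(Y)\ge-1$.

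Similarly, $\mathbb E[s_d(v)\mid\mathcal F_{-1}]$ is at least $\Lambda_d$ if $t\le d$, and is $0$ otherwise. Finally, $\mathbb E[b(v)\mid\mathcal F_{-1}]=8^{-t}$.

*The remaining bias.* Let $D=\max\{d,\lfloor\log_8N\rfloor\}\le N$, and suppose that $C\le D/2$. Then $\xi\le2/N^2$. By Markov's inequality and (11), with probability at least $\frac12-\xi\ge\frac14$ we have $I=-1$ and an output of depth at most $D$.

If $D=d$, the bounds above give
$$\mathbb E\,s_d(Y)\ge\frac{\Lambda_d}4-\sum_{i=0}^d\Pr[I=i]\frac{\Lambda_d}{\Lambda_i}\ge\Lambda_d\Big(\frac14-\xi\Big)>0.$$
If $D=\lfloor\log_8N\rfloor$, they give
$$\mathbb E\,b(Y)\ge\frac{8^{-D}}4-\Pr[I\ge0]\ge\frac1{4N}-\frac2{N^2}>0.$$
Both expectations vanish for a uniform state, so either case is a contradiction. Therefore $C>D/2=\Omega(\ln N+\ln\ln|\Omega|)$. ∎
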